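# Convergence of multi-excessive functions and the reward at infinity in discrete time optimal stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent Markov chains on standard Borel spaces, we determine where nonnegative multi-excessive functions converge along the product process as all the time parameters tend to infinity. Each such function converges almost surely on the event that at most one of the paths is *diffuse*, and a single bounded one diverges almost surely on the complement. On a countable space, a path is diffuse when it visits states of arbitrarily small hitting probability. It follows that, for rewards in $[0,1]$, the largest gain from never stopping and receiving the upper limit of the reward equals the probability that at least two paths are diffuse.

**Keywords:** bi-excessive function \* bi-Markov process \* last exit time \* multi-parameter supermartingale \* optimal stopping problem \* tactic

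## 1 Introduction

Let $d\ge2$ and $\mathbf N=\{0,1,\dots\}$, and give $\mathbf N^d$ the coordinatewise order. We write $e_1,\dots,e_d$ for the unit vectors and $\mathbf k=(k,\dots,k)$. Limits are taken in the sense of the order, so that $z\to\infty$ means $\min_i z_i\to\infty$.

Let $X^1,\dots,X^d$ be independent time homogeneous Markov chains. The chain $X^i$ has a standard Borel state space $E^i$, transition operator $T^i$ and natural filtration $\mathcal F^i_s$. Put
$$X(z)=(X^1(z_1),\dots,X^d(z_d)),\qquad \mathcal F_z=\mathcal F^1_{z_1}\otimes\cdots\otimes\mathcal F^d_{z_d}.$$
For $d=2$ this is a bi-Markov process in the sense of Mazziotto [8]. We fix a starting point $x=(x^1,\dots,x^d)$ and write $P=P_x$.

All sets and functions are measurable. A function $f:\prod_iE^i\to[0,\infty]$ is *multi-excessive* (*bi-excessive* if $d=2$) when $T^if\le f$ for every $i$, where $T^i$ acts on the $i$-th variable. Then $f(X(z))$ is a supermartingale.

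A *strategy* is a random sequence with $\sigma_0=0$ and $\sigma_{t+1}-\sigma_t\in\{e_1,\dots,e_d\}$, such that $\{\sigma_t=z,\ \sigma_{t+1}=z+e_i\}\in\mathcal F_z$. A *tactic* consists of a strategy and a time $\tau\le\infty$ with $\{\sigma_t=z,\ \tau=t\}\in\mathcal F_z$. For a bounded reward $g$, put $g^*=\limsup_{z\to\infty}g(X(z))$ and
$$S_g(x)=\sup_{\tau<\infty}E[g(X(\sigma_\tau))],\qquad 
\bar S_g(x)=\sup_{\tau\le\infty}E\big[g(X(\sigma_\tau))1_{\{\tau<\infty\}}+g^*1_{\{\tau=\infty\}}\big],$$
where the suprema are over tactics.

The theory of $S_g$ is due to Krengel and Sucheston [6] and to Mandelbaum and Vanderbei [7]. For one chain, $S_g=\bar S_g$; see Shiryayev [11], and also the Fatou equation of Sudderth [13]. Tanaka [14] introduced $\bar S_g$ for two chains in his study of the Bellman equation $f=\max\{g,T^1f,T^2f\}$, and stated that the equality persists [14, Theorem 2.1 (ii)]. This is not so in general (Remark 4.1). A strategy follows one increasing path in $\mathbf N^d$, whereas $g^*$ depends on all of them. The equality turns out to depend on whether bounded multi-excessive functions converge along $X$.

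Cairoli [2] proved that bounded martingales of a product filtration converge almost surely. It has long been known that bounded supermartingales need not converge. What survives in general is the one-sided demiconvergence of Millet and Sucheston [9]. In potential theory, multiply superharmonic functions were studied probabilistically by Walsh [15], and GowriSankaran [5] proved that they have iterated fine limits. To our knowledge, it has not been determined for which chains the joint limits exist.

We answer this question for arbitrary chains as above. In Section 2 we attach to each chain an event $D^i$, that its path is diffuse. If $E^i$ is countable, then almost surely
$$D^i=\Big\{\inf_s h^i(x^i,X^i(s))=0\Big\},$$
where $h^i(a,b)$ is the probability that $X^i$, started at $a$, ever visits $b$. Put
$$\Delta=\bigcup_{i<j}(D^i\cap D^j).$$
In Section 3 we prove that every multi-excessive function converges almost surely off $\Delta$, and that a bounded one oscillates between $0$ and $1$ almost surely on $\Delta$. In Section 4 we deduce
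$$\sup_{0\le g\le1}\big(\bar S_g(x)-S_g(x)\big)=P(\Delta).\tag{1}$$
Section 5 evaluates the criterion. For two simple random walks on connected graphs of bounded degree, (1) equals $0$ if one walk is recurrent and $1$ otherwise. Transience alone is not the obstruction, since a walk on $\mathbf Z$ with finite nonzero mean is not diffuse. We also obtain a necessary and sufficient condition for Doob's supermartingale convergence theorem to hold in a product of filtrations generated by standard Borel random sequences.

## 2 Diffuse paths and excessive functions

This section concerns a single chain $(Y_s)$ on a standard Borel space $F$, with transition operator $T$ and $Y_0=o$. Excessive functions are understood to be nonnegative. Put
$$G=\sum_{s\ge0}T^s,\qquad h(y,y')=P_y(Y_s=y'\text{ for some }s\ge0),\qquad r(y)=G(y,\{y\}).$$
These are measurable because the diagonal of $F\times F$ is measurable, and $G(y,\{y'\})=h(y,y')r(y')$. Let
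$$\gamma_n(B)=E\sum_{s\ge n}1_B(Y_s),\qquad \gamma=\gamma_0 .$$

Call a set $K$ *transient* if $G1_K$ is bounded. Subsets and finite unions of transient sets are transient. Choose transient sets $K_1\subset K_2\subset\cdots$ whose union $F_0$ has the largest possible mass under $\sum_s2^{-s}P(Y_s\in\cdot)$. Then every transient set lies in $F_0$ up to a $\gamma$-null set. The next lemma is a form of Hopf's decomposition (see Revuz [10]).

**Lemma 2.1** *Almost surely, $Y$ does not return to $F_0$ after leaving it. If $u$ is bounded and excessive, then $u(Y_{s+1})=u(Y_s)$ a.s. on $\{Y_s\notin F_0\}$.*

**Proof.** Suppose that $\gamma(A)<\infty$. Then $G1_A<\infty$ $\gamma$-a.e. The potential of $A\cap\{G1_A\le k\}$ is at most $k$ on this set, and hence everywhere by the strong Markov property. So $A\subset F_0$ up to a null set. Consequently every nonnegative $\gamma$-integrable function vanishes $\gamma$-a.e. off $F_0$.

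Since $\int T1_{K_j}\,d\gamma\le\gamma(K_j)<\infty$, the first assertion follows. Next, $\int(u-Tu)\,d\gamma\le u(o)$, and $\sqrt u$ is also bounded and excessive. Hence $Tu=u$ and $T\sqrt u=\sqrt u$ $\gamma$-a.e. off $F_0$. The conditional expectation of $(\sqrt{u(Y_{s+1})}-\sqrt{u(Y_s)})^2$ given $Y_s$ therefore vanishes a.s. on $\{Y_s\notin F_0\}$. □

**Definition 2.1** *On $F_0$, where $\gamma_n$ is $\sigma$-finite, let $\beta_n$ be a $[0,1]$-valued density determined by*
$$\int_B\beta_n\,d\gamma_n=E\sum_{s\ge n}h(Y_n,Y_s)1_B(Y_s),\qquad B\subset F_0 .$$
*Put $\beta_n=1$ off $F_0$ and $b_n=\liminf_s\beta_n(Y_s)$. The path is called diffuse on the event*
$$D=\{b_n=0\text{ for every }n\}.$$

Thus $\beta_n(y)$ is the chance that $y$ had of being visited, as judged at time $n$, averaged over the visits to $y$. Up to a null set, $D$ does not depend on the choices made. By Lemma 2.1, the path a.s. stays in $F_0$ on $D$.

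We shall use the last exit decomposition (see Chung [3]). For a transient set $B$, let $\lambda$ be the time of the last visit to $B$, with $\lambda=-1$ if there is none. Put
$$\theta(y)=1_B(y)P_y(Y_s\notin B\text{ for all }s\ge1).$$
The Markov property gives, for $\psi\ge0$,
$$E[\psi(Y_n,Y_\lambda);\lambda\ge n]=E\sum_{s\ge n}\psi(Y_n,Y_s)\theta(Y_s).\tag{2}$$
In the same way $G\theta(y)=P_y(\lambda\ge0)\le1$. If $B\subset F_0$, then (2) and Definition 2.1 give
$$E[h(Y_n,Y_\lambda);\lambda\ge n]=E[\beta_n(Y_\lambda);\lambda\ge n].\tag{3}$$

Paths which are not diffuse satisfy a maximal inequality for whole families of excessive functions.

**Lemma 2.2** *Let $w$ be the supremum of countably many excessive functions with values in $[0,1]$, and let $w^*=\limsup_sw(Y_s)$. For $c,\epsilon\in(0,1)$ and $k\ge n$,*
$$c\epsilon\,P(b_n>c,\ w^*>\epsilon)\le2E[w(Y_k)]+\rho_k,$$
*where $\rho_k=P(Y_k\in F_0,\ Y_s\notin F_0\text{ for some }s>k)$ tends to $0$.*

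**Proof.** For $j<j'$, let $B=(K_{j'}\setminus K_j)\cap\{\beta_n>c,\ w>\epsilon\}$. If $y\in B$, some member $u$ of the family has $u(y)>\epsilon$. Optional stopping gives $\epsilon h(\cdot,y)\le u\le w$. With $l=k-n$, it follows that for all $y'\in F$,
$$\epsilon h(y',y)\le P_{y'}(Y_s\in F_0\setminus K_j\text{ for some }s<l)+T^lw(y').$$
Take $y'=Y_n$ and $y=Y_\lambda$ on $\{\lambda\ge n\}$. By (3),
$$c\epsilon\,P(\lambda\ge n)\le P(Y_s\in F_0\setminus K_j\text{ for some }s<k)+E[w(Y_k)].$$
Let $j'\to\infty$ and then $j\to\infty$. Since each $K_j$ is visited only finitely often, we obtain
$$c\epsilon\,P(b_n>c,\ w^*>\epsilon,\ Y\text{ stays in }F_0)\le E[w(Y_k)].$$
On $\{Y_k\notin F_0\}$, Lemma 2.1 gives $w^*=w(Y_k)$, so that $\epsilon P(w^*>\epsilon,\ Y_k\notin F_0)\le E[w(Y_k)]$. The remaining paths have probability $\rho_k$, and $\rho_k\to0$ by Lemma 2.1. □

The next lemma is the main step in the opposite direction. It provides $N$ excessive functions which stay close to their average in a one-sided sense, although many more than $\sqrt N$ of them reach the level $1$ along a diffuse path. The use of equilibrium weights with a second moment estimate is in the spirit of Benjamini, Pemantle and Peres [1].

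**Lemma 2.3** *Let $0<\epsilon<1$. For every sufficiently large integer $M$, with $N=M^{15}$, there are bounded excessive functions $u_1,\dots,u_N$ with the following properties. Put*
$$U=\sum_\ell u_\ell,\qquad \delta=U-N\min_\ell u_\ell,\qquad J=\{\ell:u_\ell(Y_s)\ge1\text{ for some }s\}.$$
*Then*

(i) $U(o)\le2M^9$, $\delta(o)\le M^{-9}$, *and* $U(Y_s)\to0$ *a.s.;*

(ii) $P(\sup_s\delta(Y_s)>M^5)\le\epsilon$;

(iii) $P(D\cap\{|J|<M^8\})\le\epsilon$.

**Proof.** Put $m=M^9$ and $\eta=M^{-90}$. The symbol $o(1)$ refers to $M\to\infty$.

*Step 1. Successive sets.* We construct times $0=n_1<\dots<n_{m+1}$ and transient sets $B_1,\dots,B_m\subset F_0$ whose last exit times $\lambda_i$ satisfy
$$P(D\cap\{\lambda_i<0\})\le\eta,\qquad P(0\le\lambda_i<n_i)\le\eta,\qquad P(\lambda_i\ge n_{i+1})\le\eta,\tag{4}$$
$$E[h(Y_{n_i},Y_{\lambda_i});\lambda_i\ge n_i]\le\eta.\tag{5}$$
Given $n_i$, choose $j$ so that $Y$ visits $F_0\setminus K_j$ before time $n_i$ with probability at most $\eta$. On $D$, the path a.s. visits $(F_0\setminus K_j)\cap\{\beta_{n_i}\le\eta\}$. Hence
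$$B_i=(K_{j'}\setminus K_j)\cap\{\beta_{n_i}\le\eta\}$$
satisfies the first two inequalities of (4) when $j'$ is large. It satisfies (5) by (3). Finally choose $n_{i+1}$ large.

*Step 2. Random potentials.* Let $\theta_i$ be the function $\theta$ associated with $B_i$. Put
$$\alpha_i(y)=P_y(\lambda_i\ge0,\ Y_{\lambda_i}=y)\in[0,1].$$
This equals $r(y)\theta_i(y)$ on $B_i$, where $1\le r<\infty$, and vanishes elsewhere.

Take successively finer finite partitions $\Pi_q$ of $F$ which separate points, and write $\Pi_q(y)$ for the cell containing $y$. The index $q$ will be fixed below. Let $\zeta_{i,\ell,A}$, for $i\le m$, $\ell\le N$ and $A\in\Pi_q$, be independent uniform variables on $[0,1]$, independent of $Y$. We write $\mathbb E$ for expectation over $\zeta$, and $\mathbf P,\mathbf E$ for the joint law of $(\zeta,Y)$. Define
$$a_{i\ell}(y)=\begin{cases}1/r(y)&\text{if }y\in B_i\text{ and }\zeta_{i,\ell,\Pi_q(y)}<\alpha_i(y)/N,\\0&\text{otherwise,}\end{cases}$$
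and
$$u_{i\ell}=Ga_{i\ell},\qquad u_\ell=\sum_iu_{i\ell},\qquad a_i=\sum_\ell a_{i\ell},\qquad U_i=Ga_i,\qquad A_i=\sum_sa_i(Y_s).$$
The functions $u_{i\ell}$ are bounded and excessive. If $a_{i\ell}(y)>0$, then $u_\ell(y)\ge r(y)a_{i\ell}(y)=1$.

We have $\mathbb E a_{i\ell}=\theta_i/N$. Values of $a_{i\ell}$ in different cells are independent, so for $y,y'\in B_i$,
$$\operatorname{Cov}(a_{i\ell}(y),a_{i\ell}(y'))\le\frac{\theta_i(y)}{N}\,\frac{1_{\Pi_q(y)}(y')}{r(y')}.$$
For $y''\in F$ and $y\in B_i$, put
$$k_{i,q}(y'',y)=\int_{B_i\cap\Pi_q(y)}\frac{G(y'',dy')}{r(y')}.$$
This is bounded by $\sup G1_{B_i}$ and decreases to $h(y'',y)$ as $q\to\infty$. The covariance bound and independence in $\ell$ give
$$\mathbb E\sum_\ell\big(u_{i\ell}(y'')-G\theta_i(y'')/N\big)^2\le\int_{B_i} G(y'',dy)\,\theta_i(y)k_{i,q}(y'',y),$$
$$\mathbb E[a_i(y)U_i(y)]\le\theta_i(y)\big(G\theta_i(y)+k_{i,q}(y,y)\big).$$
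The Markov property gives $\mathbf EA_i^2\le2\int\mathbb E[a_iU_i]\,d\gamma$. Also $G\theta_i\le1$ and $\int\theta_i\,d\gamma\le1$. By dominated convergence, (2) and (5), all sufficiently large $q$ therefore satisfy
$$\mathbf E\sum_\ell\big(u_{i\ell}(Y_{n_i})-G\theta_i(Y_{n_i})/N\big)^2\le4\eta,\qquad \mathbf EA_i^2\le5\qquad(1\le i\le m).\tag{6}$$
The path a.s. visits only finitely many points of $\bigcup_iB_i$. Fix $q$ so large that (6) holds and that these points lie in distinct cells with probability at least $1-\eta$.

*Step 3. The function $\delta$.* Put $\delta_i=U_i-N\min_\ell u_{i\ell}$. Then $0\le\delta_i\le U_i$ and $\delta\le\sum_i\delta_i$. Let $\mathcal G_s=\sigma(\zeta,Y_0,\dots,Y_s)$.

Since $\delta_i\le2N\max_\ell|u_{i\ell}-G\theta_i/N|$, (6) gives $\mathbf E\delta_i(Y_{n_i})\le4N\sqrt\eta$. The function $\min_\ell u_{i\ell}$ is excessive, so for $s\le n_i$,
$$\delta_i(Y_s)\le\mathbf E\Big[\delta_i(Y_{n_i})+\sum_{t<n_i}a_i(Y_t)\ \Big|\ \mathcal G_s\Big].$$
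The sum on the right has mean $P(0\le\lambda_i<n_i)\le\eta$. Doob's inequality yields
$$\mathbf P\Big(\max_{s\le n_i}\delta_i(Y_s)>m^{-2}\Big)\le5m^2N\sqrt\eta .$$
Next, $U_i(Y_s)$ is a nonnegative supermartingale, and $\mathbf EU_i(Y_{n_{i+1}})=P(\lambda_i\ge n_{i+1})\le\eta$. Thus
$$\mathbf P\Big(\sup_{s\ge n_{i+1}}\delta_i(Y_s)>m^{-2}\Big)\le m^2\eta .$$
Finally, $U_i(Y_s)\le\mathbf E[A_i\mid\mathcal G_s]$ for all $s$, and (6) gives
$$\mathbf P\Big(\sup_s\delta_i(Y_s)>M^5-1\Big)\le5(M^5-1)^{-2}.$$
The sum of these three bounds over $i\le m$ is $O(1/M)$. For each $s$, at most one $i$ satisfies $n_i<s<n_{i+1}$, and none does for $s=0$. Hence, with $\mathbf P$-probability $1-o(1)$,
$$\delta(o)\le1/m\quad\text{and}\quad\sup_s\delta(Y_s)\le M^5.\tag{7}$$

*Step 4. The set $J$.* Call $s$ *new* if $Y_s\notin\{Y_0,\dots,Y_{s-1}\}$. Let $Z_{i,s}$ be the sum of $\alpha_i(Y_t)$ over the new times $t\le s$, and let $Z_i=\lim_sZ_{i,s}$.

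Let $c>0$. On $\{\lambda_i\ge0,\ Z_i\le c\}$ there is a new time $s\le\lambda_i$ with $Y_s=Y_{\lambda_i}$ and $Z_{i,s}\le c$. By the Markov property at $s$,
$$P(\lambda_i\ge0,\ Z_i\le c)\le E\sum_{s\text{ new}}\alpha_i(Y_s)1_{\{Z_{i,s}\le c\}}\le c.$$
Take $c=M^{-1/2}$. By (4), $P(D\cap\{Z_i\le c\})\le c+\eta$. By Markov's inequality, on $D$ and outside an event of probability $2(c+\eta)$, at least $m/2$ of the $Z_i$ exceed $c$. In that case
$$Z:=\sum_iZ_i\ge M^{17/2}/2 .$$

Condition on such a path whose points in $\bigcup_iB_i$ lie in distinct cells. The events $\{a_{i\ell}(Y_s)>0\text{ for some }i,s\}$, $1\le\ell\le N$, are independent. Each has probability at least $1-e^{-Z/N}\ge M^{17/2}/(4N)$, and the $\ell$-th implies $\ell\in J$. Chebyshev's inequality for the binomial law now gives
$$\mathbf P(D\cap\{|J|<M^8\})=o(1).\tag{8}$$

*Step 5. Choice of $\zeta$.* We have $\mathbb EU(o)=\sum_iG\theta_i(o)\le m$, so $U(o)\le2m$ with probability at least $1/2$. By (7), (8) and Markov's inequality, a random $\zeta$ satisfies (ii), (iii) and $\delta(o)\le1/m$ with probability $1-o(1)$. For large $M$, some $\zeta$ has all these properties. For this $\zeta$, the supermartingale $U(Y_s)$ has mean at most $N\sum_i\gamma_s(B_i)\to0$, so it tends to $0$ a.s. □

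## 3 Convergence of multi-excessive functions

We now return to the $d$ chains and show that $\Delta$ is the exact set of divergence. Here $D^i$ is the event of Definition 2.1 for $X^i$ started at $x^i$.

We use the following case of Cairoli's theorem [2]: *a bounded martingale of a product of $d$ independent filtrations converges a.s. and in $L^1$ as $z\to\infty$.*

Let $f$ be multi-excessive with values in $[0,1]$. The operators $T^i$ commute, so the functions $f_k=(T^1\cdots T^d)^kf$ satisfy $f_{k+1}\le T^if_k\le f_k$. Their limit $H$ satisfies $T^iH=H$ for all $i$. Consequently
$$f=H+p,\qquad p\text{ is multi-excessive},\qquad E[p(X(\mathbf k))]\to0.\tag{9}$$
By Cairoli's theorem, $H(X(z))$ converges a.s. to a limit $H_\infty$, and $H(X(z))=E[H_\infty\mid\mathcal F_z]$.

**THEOREM 3.1** *For every multi-excessive function $f$, the limit $\lim_{z\to\infty}f(X(z))$ exists in $[0,\infty]$ a.s. on $\Delta^c$. If $f\le1$, it equals $H_\infty$ there.*

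**Proof.** Replacing $f$ by $f/(1+f)$, which is multi-excessive by Jensen's inequality, we may assume $f\le1$. We must show that $p^*:=\limsup_zp(X(z))$ vanishes a.s. on $\Delta^c$. We argue by induction on $d$. For $d=1$, with $\Delta=\emptyset$, this is Doob's theorem.

Let $\Gamma$ be the event that at most one of $D^2,\dots,D^d$ occurs. The event $(D^1)^c\cap\Gamma$ and its analogues under permutations of the coordinates cover $\Delta^c$. So it suffices to work on $(D^1)^c\cap\Gamma$. For $y\in E^1$, put
$$w_l(y)=\sup_{z_2,\dots,z_d\ge l}p(y,X^2(z_2),\dots,X^d(z_d)).$$
Given $X^2,\dots,X^d$, this is a supremum of countably many excessive functions of $y$. Moreover $p^*\le\limsup_sw_l(X^1(s))$. Apply Lemma 2.2 to $X^1$, conditionally on the other chains, and integrate over $\Gamma$. For $k\ge n$ we get
$$c\epsilon\,P(\{b_n>c,\ p^*>\epsilon\}\cap\Gamma)\le2E[w_l(X^1(k));\Gamma]+\rho_k .\tag{10}$$

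For fixed $y$, the induction hypothesis applies to $p(y,\cdot)$. Hence, a.s. on $\Gamma$, $w_l(y)$ decreases to $\lim_jp(y,X^2(j),\dots,X^d(j))$. By Fatou's lemma and the supermartingale property,
$$\lim_lE[w_l(y);\Gamma]\le E[p(y,X^2(k),\dots,X^d(k))].$$
Letting $l\to\infty$ in (10) and using independence, we bound the left side by $2E[p(X(\mathbf k))]+\rho_k$. This tends to $0$ as $k\to\infty$. Since $(D^1)^c=\bigcup_n\{b_n>0\}$ and $c,\epsilon$ are arbitrary, the proof is complete. □

For the converse we combine two families given by Lemma 2.3. Two random sets of $M^8$ labels out of $M^{15}$ meet with high probability. The point is to construct a bi-excessive function which detects this coincidence and still has a small initial value.

**Lemma 3.1** *For every $\epsilon>0$ there is a bi-excessive function $f:E^1\times E^2\to[0,1]$ such that $f(x^1,x^2)\le\epsilon$, $f(X^1(k),X^2(k))\to0$ a.s., and*
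$$P\big(D^1\cap D^2\cap\{f(X^1(s),X^2(t))<1\text{ for all }s,t\}\big)\le\epsilon .$$

**Proof.** We may assume $\epsilon<1$. Apply Lemma 2.3 to both chains, with $\epsilon/4$ in place of $\epsilon$ and the same large $M$. Denote the resulting objects by $u_\ell,U,\delta,J$ and $v_\ell,W,\delta',J'$, respectively.

If $|J|,|J'|\ge M^8$ and $\pi$ is a uniform random permutation of $\{1,\dots,N\}$, then $J\cap\pi J'$ is empty with probability at most $(1-M^8/N)^{M^8}\le e^{-M}$. Permuting the $v_\ell$ changes neither $W$ nor $\delta'$. So we may number them in such a way that
$$P(D^1\cap D^2\cap\{J\cap J'=\emptyset\})\le\epsilon/2+e^{-M}.\tag{11}$$

Put $C=M^5$ and define
$$\varphi(y,y')=\sum_\ell u_\ell(y)v_\ell(y')-\frac{U(y)W(y')}N+\frac CN\big(U(y)+W(y')\big).$$
We can rewrite this as
$$\varphi(y,y')=\sum_\ell u_\ell(y)\Big(v_\ell(y')-\frac{W(y')-C}N\Big)+\frac CNW(y').\tag{12}$$
Let $R=\{\delta>C\}$ and $R'=\{\delta'>C\}$. If $y'\notin R'$, all the coefficients in (12) are nonnegative. Then $\varphi(\cdot,y')$ is nonnegative and excessive. If in addition $u_\ell(y)\ge1$ and $v_\ell(y')\ge1$ for some $\ell$, then
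$$\varphi(y,y')\ge1-\frac{W(y')}N+\frac CNW(y')\ge1.\tag{13}$$
By symmetry, $\varphi(y,\cdot)$ is nonnegative and excessive for $y\notin R$.

Let $\chi(y)$ and $\chi'(y')$ be the probabilities of ever visiting $R$ and $R'$, time $0$ included. Define
$$f(y,y')=\begin{cases}1&\text{if }y\in R\text{ or }y'\in R',\\ \min\{1,\ \varphi(y,y')+\chi(y)+\chi'(y')\}&\text{otherwise.}\end{cases}$$
For $y'\in R'$, the function $f(\cdot,y')$ is constant. For $y'\notin R'$, the second formula is valid for every $y$, because $\varphi(\cdot,y')\ge0$ and $\chi=1$ on $R$. In both cases $f(\cdot,y')$ is excessive. By symmetry $f$ is bi-excessive.

By (13), the process $f(X^1(s),X^2(t))$ reaches $1$ whenever $J\cap J'\ne\emptyset$. The last assertion thus follows from (11) when $M$ is large.

To estimate the initial value, observe that
$$\sum_\ell u_\ell v_\ell-\frac{UW}N=\sum_\ell\big(u_\ell-\min_ju_j\big)\Big(v_\ell-\frac WN\Big)\le\delta\,\delta'.$$
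Lemma 2.3 (i) and (ii) give $f(x^1,x^2)\le M^{-18}+4/M+\epsilon/2$, which is at most $\epsilon$ for large $M$.

Finally, $U>C$ on $R$, so $\chi\le U/C$. Likewise $\chi'\le W/C$. Hence $f\le UW+U+W$, and $f(X^1(k),X^2(k))\to0$ a.s. by Lemma 2.3 (i). □

**THEOREM 3.2** *For every $\epsilon>0$ there is a multi-excessive function $f$ with $0\le f\le1$ and $f(x)\le\epsilon$ such that*
$$\liminf_{z\to\infty}f(X(z))=0\quad\text{a.s.},\qquad\limsup_{z\to\infty}f(X(z))=1\quad\text{a.s. on }\Delta .$$

**Proof.** For $i<j$ and $k\ge1$, let $f^{ij}_k$ be given by Lemma 3.1 for the chains $X^i,X^j$ and the number $\epsilon_k=\epsilon2^{-k}d^{-2}$. Regard it as a function on $\prod_iE^i$, and put
$$f=\min\Big\{1,\ \sum_{i<j}\sum_kf_k^{ij}\Big\}.$$
This function is multi-excessive, and $f(x)\le\epsilon$. Each $E[f^{ij}_k(X(\mathbf n))]$ is at most $\epsilon_k$ and tends to $0$ as $n\to\infty$. Thus the supermartingale $f(X(\mathbf n))$ tends to $0$ in mean and a.s.

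By the Borel–Cantelli lemma, a.s. on $D^i\cap D^j$ there are, for all large $k$, times $s_k,t_k$ with $f^{ij}_k(X^i(s_k),X^j(t_k))=1$. For fixed $s$, the one-parameter maximal inequality gives
$$P\Big(\sup_tf_k^{ij}(X^i(s),X^j(t))=1\Big)\le\epsilon_k .$$
Hence, a.s., each value $s$ occurs only finitely often among the $s_k$, so $s_k\to\infty$. Similarly $t_k\to\infty$. Since $f(X(z))=1$ whenever $z_i=s_k$ and $z_j=t_k$, the upper limit equals $1$. □

## 4 The two optimal value functions

In this section we compute the largest difference between $\bar S_g$ and $S_g$. Let $Qf=\max\{f,T^1f,\dots,T^df\}$. For $0\le g\le1$, the increasing limit $V=\lim_nQ^ng$ is the smallest multi-excessive majorant of $g$, and $S_g=V$ (see [7]). Indeed, backward induction shows that $Q^ng$ is attained by a tactic with $\tau\le n$. The reverse inequality holds because $V(X(\sigma_t))$ is a supermartingale for every strategy.

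**THEOREM 4.1** *We have*
$$\sup_{0\le g\le1}\big(\bar S_g(x)-S_g(x)\big)=P(\Delta).$$
*For $d=2$ the right side is $P(D^1)P(D^2)$.*

**Proof.** Let $0\le g\le1$, and decompose $V=H+p$ as in (9). For any tactic we have $\{\tau>t,\ \sigma_t=z\}\in\mathcal F_z$. Therefore
$$E[H_\infty;\tau>t]=E[H(X(\sigma_t));\tau>t]\le E[V(X(\sigma_t));\tau>t].$$
It follows that
$$E[g(X(\sigma_\tau));\tau\le t]+E[H_\infty;\tau>t]\le E[V(X(\sigma_{\tau\wedge t}))]\le V(x).$$
By Theorem 3.1, $g^*\le H_\infty+1_\Delta$ a.s. Letting $t\to\infty$, we obtain $\bar S_g(x)\le S_g(x)+P(\Delta)$.

Conversely, let $g$ be the function of Theorem 3.2. It is multi-excessive, so $S_g(x)=g(x)\le\epsilon$. A tactic with $\tau=\infty$ earns $E[g^*]\ge P(\Delta)$. Now let $\epsilon\to0$. □

Together with Section 3 and the independence of the events $D^i$, this gives the following.

**Corollary 4.1** *For the given starting point $x$, the following are equivalent.*

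(i) *$S_g(x)=\bar S_g(x)$ for every bounded $g$.*

(ii) *Every bounded multi-excessive function converges a.s. along $X$.*

(iii) *Every multi-excessive function converges a.s. in $[0,\infty]$ along $X$.*

(iv) *$P(D^i)>0$ for at most one index $i$.*

**Remark 4.1** Take two simple random walks on $\mathbf Z^3$ with $x^1\ne x^2$, and let $g$ be the indicator of the diagonal. Along any strategy their difference is a simple random walk, so $S_g(x)<1$. The two paths a.s. meet at infinitely many sites (Erdős and Taylor [4]), so $g^*=1$ and $\bar S_g(x)=1$.

Thus Theorem 2.1 (ii) of [14] needs an additional hypothesis. So does Proposition 4.1 of [14]. Indeed, $f\equiv1$ solves the Bellman equation and satisfies $\limsup f(X(z))\le g^*$, but differs from $S_g$. Theorem 4.1 shows that the failure does not depend on intersections of the paths. It occurs, with the largest possible gap, for any two almost surely diffuse chains.

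**Remark 4.2** The index set in [14] is given its one-point compactification, so $z\to\infty$ may also be read there as $z_1+\dots+z_d\to\infty$. This only increases $g^*$. Hence Remark 4.1 and the lower bound in Theorem 4.1 remain valid.

With this reading the question is elementary for irreducible countable chains: equality holds for all bounded $g$ and all starting points if and only if every chain is recurrent. In the recurrent case $S_g=\sup g$. If $X^1$ is transient, choose states $a\ne b$ with $c=h^1(a,b)\in(0,1)$. Let $g$ depend only on the first coordinate, with value $c$ at $a$, value $1$ at $b$, and $0$ elsewhere. Starting from $x^1=a$ we have $S_g=c$, because $g\le h^1(\cdot,b)$. On the other hand, $E[g^*]=c+(1-c)c$.

## 5 Expressions for the event $D$

We conclude by making Definition 2.1 explicit in the principal cases. The notation is that of Section 2.

**Proposition 5.1** *If $F$ is countable, then $D=\{\inf_sh(o,Y_s)=0\}$ a.s.*

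**Proof.** We may discard the states inaccessible from $o$. Then $F_0$ is the set of transient states. The function $h(o,\cdot)$ is positive, and it is constant on each recurrent class. So a path which leaves $F_0$ a.s. belongs to neither event. On $F_0$ we have $\beta_0=h(o,\cdot)$, which shows that $D$ is contained in the right side.

Conversely, fix $n$ and $c,\eta>0$, and put $\pi(y)=P(Y_n=y)$. We have $h(o,y')\ge\pi(y)h(y,y')$. Applying (3) to $B=K_j\cap\{\beta_n>c,\ h(o,\cdot)\le\eta\}$ gives
$$cP(\lambda\ge n)\le E\min\{1,\eta/\pi(Y_n)\}.$$
Let $j\to\infty$ and then $\eta\to0$. We find that a path which stays in $F_0$ and has $\liminf_sh(o,Y_s)=0$ a.s. satisfies $b_n\le c$. Since $n$ and $c$ are arbitrary, it belongs to $D$. □

**Corollary 5.1** (i) *For simple random walk on a connected graph of bounded degree, $P(D)=0$ if the walk is recurrent, and $P(D)=1$ otherwise.*

(ii) *Consider a random walk whose steps generate the group $\mathbf Z^k$. Then $P(D)=0$ if the walk is recurrent, or if $k=1$ and the steps have finite nonzero mean. In all other cases $P(D)=1$.*

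**Proof.** In the recurrent cases $h(o,Y_s)=1$. For a transient walk in (i), reversibility gives
$$h(o,y)\le G(o,\{y\})=G(y,\{o\})\deg(y)/\deg(o).$$
The supermartingale $G(Y_s,\{o\})$ tends to $0$ in mean and hence a.s.

For a transient walk in (ii), $h(o,y)=G(o,\{y\})/r(o)$. By the renewal theorem (Spitzer [12, Section 24]), $G(o,\{y\})\to0$ as $|y|\to\infty$, unless $k=1$ and the steps have a finite mean $\mu\neq0$. In that case $G(o,\{y\})\to1/|\mu|$ in the direction of the drift. Now apply Proposition 5.1. □

**Proposition 5.2** *If $T(y,\cdot)$ is atomless for every $y$, then $D=\{Y_s\in F_0\text{ for all }s\}$ a.s.*

**Proof.** Here $h(Y_n,Y_s)=0$ a.s. for $s>n$. Hence $E\sum_{s\ge n}(\beta_n1_{F_0})(Y_s)\le1$, and $\beta_n(Y_s)\to0$ a.s. on the paths which stay in $F_0$. □

**Remark 5.1** On a general state space, $\beta_n(Y_s)$ cannot be replaced by $h(Y_n,Y_s)$ in Definition 2.1. Take independent bits $\xi_s,\nu_s$, $s\ge1$, with $\xi_s$ fair and $P(\nu_s=1)=1/s$. After an initial state $o$, let
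$$Y_s=(s,\ \xi_s+\nu_s \bmod 2,\ \xi_{s+1},\ \xi_{s+2},\dots).$$
For $s>n\ge1$, $h(Y_n,Y_s)$ equals $1/s$ if $\nu_s=1$, and $1-1/s$ otherwise. Its lower limit is therefore $0$ a.s. However, $\nu_s$ is independent of $Y_s$, so $\beta_n(Y_s)=s^{-2}+(1-1/s)^2\to1$ and $P(D)=0$.

Finally we remove the Markov assumption. Let $\xi^i=(\xi^i_1,\xi^i_2,\dots)$, $1\le i\le d$, be mutually independent random sequences with terms in standard Borel spaces. Let $\mathcal F^i_s=\sigma(\xi^i_1,\dots,\xi^i_s)$, with $\mathcal F_0^i$ trivial, and let $\kappa^i_n$ be a regular conditional law of $\xi^i$ given $\mathcal F^i_n$.

**THEOREM 5.1** *Put $D^i=\{\kappa^i_n(\{\xi^i\})=0\text{ for every }n\}$ and $\Delta=\bigcup_{i<j}(D^i\cap D^j)$. Every nonnegative supermartingale of the product filtration $(\mathcal F_z)$ converges a.s. in $[0,\infty]$ on $\Delta^c$ as $z\to\infty$. There is one with values in $[0,1]$ which diverges a.s. on $\Delta$.*

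**Proof.** The history $X^i(s)=(\xi^i_1,\dots,\xi^i_s)$ is a time homogeneous Markov chain on the disjoint union of the spaces of finite histories. The histories of a given length form a transient set, so $F_0$ may be taken to be the whole space.

For $s\ge n$, $h(X^i(n),X^i(s))$ is a function of $X^i(s)$, and so it equals $\beta_n(X^i(s))$ a.s. It is the $\kappa^i_n$-mass of the set of sequences beginning with the observed $s$ terms. This mass decreases to $\kappa^i_n(\{\xi^i\})$. Thus $D^i$ is the event of Definition 2.1, and Theorem 3.2 supplies the divergent supermartingale.

For convergence it suffices, as before, to treat a supermartingale with values in $[0,1]$. Since $X(z)$ determines $z$ and generates $\mathcal F_z$, the supermartingale has the form $g(X(z))$ with $0\le g\le1$. The supermartingale inequalities give $Q^ng(X(z))=g(X(z))$ a.s. for all $z$, by induction on $n$. Hence $g(X(z))=V(X(z))$ a.s., where $V=\lim_nQ^ng$ is multi-excessive. Theorem 3.1 applies to $V$. □
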